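# The Price of the Quaternion Subdifferential: Deterministic Lipschitz Convex Optimization in High Dimension Takes Θ(ε⁻⁴) Queries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The quaternion subdifferential used in neurodynamic optimization is the product of four partial subdifferentials. It can be larger than the ordinary subdifferential, and it can contain zero at a nonoptimal point. This paper determines the cost of that loss of information. Consider a convex $L$-Lipschitz function on $\mathbb H^n$ with a minimizer of norm at most $R$. Let each query return the function value and the whole quaternion subdifferential, and put $\kappa=LR/\varepsilon$. For $\kappa\ge10$ and $n$ at least of order $\kappa^4$, the deterministic query complexity of reaching accuracy $\varepsilon$ is shown to be $\Theta(\kappa^4)$, the square of the classical complexity. The lower bound persists when each query is answered in all orthonormal frames of $\mathbb H$ at once, whereas $O(\kappa^2)$ queries suffice with randomization. The upper bounds hold in every dimension and cover distributed problems with inequality and affine equality constraints, which are met approximately. For variables with $r\ge2$ real components, the deterministic complexity in high dimension is $\Theta(r\kappa^4)$.

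**INDEX TERMS** Nonsmooth convex optimization, oracle complexity, partial subdifferential, quaternion distributed optimization problem (QDOP), quaternion subdifferential.

## I. INTRODUCTION

Quaternion variables keep the channels of a color image or a spatial signal together, and this has motivated optimization methods formulated directly over the quaternions $\mathbb H$. A quaternion distributed optimization problem (QDOP) has the form

$$
\begin{aligned}
&\min\ g(p)=\sum_{i=1}^N g_i(p)\\
&\ \text{s.t. } h_{ij}(p)\le0,\quad D_ip=d_i,\quad j=1,\dots,m_i,\ \ i=1,\dots,N,
\end{aligned}\tag{1}
$$

where $p\in\mathbb H^n$, the functions are real-valued and convex, and the data with index $i$ belong to agent $i$. Quaternion-valued neurodynamic approaches were designed for centralized problems in [2] and for distributed problems in [3]. Li, Luan, Qin and Feng [1] treated (1) with adaptive penalty gains.

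The dynamics in [1] are driven by the quaternion subdifferential

$$
\partial_{\mathbb H}g=\partial_xg+\partial_yg\,\mathbf i+\partial_zg\,\mathbf j+\partial_wg\,\mathbf k,\qquad p=x+y\mathbf i+z\mathbf j+w\mathbf k. \tag{2}
$$

Proposition 9 of [1] identifies (2) with the ordinary subdifferential $\partial g$. This is correct for differentiable functions, and for sums of functions of one component each, but not in general. For $g(p)=\max\{x,y\}$ on $\mathbb H$, the set $\partial g(0)$ is the segment from $1$ to $\mathbf i$, while $\partial_{\mathbb H}g(0)$ is a square containing $0$. This is the familiar obstruction to block coordinate descent [4]. It raises a natural question: *can one optimize with $\partial_{\mathbb H}g$ at a cost independent of the dimension, and what is the least such cost?*

The closest earlier work concerns a single point. Khan and Yuan [5] proved that the midpoint of the product of the partial subdifferentials is a subgradient for convex functions of two real variables, and that this fails for three. Audet and Hare [6] reconstructed polyhedral subdifferentials from directional derivatives.

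For minimization with true subgradients, the complexity in high dimension is $\Theta(\kappa^2)$, where $\kappa=LR/\varepsilon$, for deterministic [7] and randomized [8] methods alike. With function values alone, $O(d^2\log d\,\log\kappa)$ queries suffice in real dimension $d$ [9], and Kerger [10] recently proved a nearly quadratic deterministic lower bound at accuracy of order $d^{-1/2}$. For nonconvex Lipschitz functions, dimension-free stationarity guarantees require randomization [11]. Applied to (2), these results give a lower bound of order $\kappa^2$ and no deterministic upper bound independent of $n$. To our knowledge, the question above has not been studied.

The contributions are as follows. All of them concern convex Lipschitz data.

- A deterministic distributed method finds an $\varepsilon$-optimal, approximately feasible point of (1) with $O(\kappa^4)$ evaluations of the set (2) per function, in every dimension (Theorem 10).
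- For $\kappa\ge10$ and $n$ at least of order $\kappa^4$, every deterministic method needs $\Omega(\kappa^4)$ evaluations, even for one agent without constraints. Using all frames of $\mathbb H$ in place of $1,\mathbf i,\mathbf j,\mathbf k$ does not help (Theorem 12).
- With $r\ge2$ real components in place of four, the sharp order in high dimension is $r\kappa^4$. This covers complex variables and general equal-sized blocks of variables.
- If a query returns only one element of (2), deterministic methods have no dimension-free bound once $\kappa>\sqrt2$ (Proposition 8). Randomized methods need only $O(\kappa^2)$ such queries (Corollary 11).

Section II collects the convex analysis, Section III defines the query models, and Section IV proves the bounds. Examples and conclusions follow in Sections V and VI.

## II. PRELIMINARIES

### A. NOTATIONS

We identify $p=x+y\mathbf i+z\mathbf j+w\mathbf k\in\mathbb H^n$ with the real matrix $(x,y,z,w)\in\mathbb R^{n\times4}$. More generally, we work in $\mathbb X=\mathbb R^{n\times r}$ with $r\ge2$, with inner product $\langle p,q\rangle=\operatorname{tr}(p^{\mathrm T}q)$ and the associated norm $\|\cdot\|$. For $r=4$, this inner product is the real part of $p^{\mathrm H}q$.

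The standard basis of $\mathbb R^r$ is $\omega_1,\dots,\omega_r$, so $p\omega_b$ is the $b$th column of $p$. The spectral norm is $\|\cdot\|_{\rm op}$, the closed ball of radius $R$ about $0$ is $B_R$, and $\mathcal P_S$ and $d(\cdot,S)$ are the projection onto and the distance to a closed convex set $S$. For a compact convex set $K\subseteq\mathbb X$ and $\omega\in\mathbb R^r$, write

$$
\sigma_K(p)=\max_{\xi\in K}\langle\xi,p\rangle,\qquad K\omega=\{\xi\omega:\xi\in K\}.
$$

The subdifferential $\partial\sigma_K(p)$ is the set of maximizers in this formula [12, Corollary 23.5.3].

### B. NECESSARY DEFINITIONS AND LEMMAS

**Definition 1:** For a convex function $f:\mathbb X\to\mathbb R$ and a unit vector $\omega\in\mathbb R^r$, the partial subdifferential along $\omega$ is

$$
\partial^\omega f(p)=\{v\in\mathbb R^n: f(p+u\omega^{\mathrm T})\ge f(p)+v^{\mathrm T}u,\ \forall u\in\mathbb R^n\}.
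$$

We put $\partial_{\mathbb H}f(p)=\partial^{\omega_1}f(p)\times\dots\times\partial^{\omega_r}f(p)\subseteq\mathbb X$. For $r=4$ this is (2), and we keep the symbol for all $r$.

**Lemma 2:** One has $\partial^\omega f(p)=\partial f(p)\,\omega$. Hence $\partial f(p)\subseteq\partial_{\mathbb H}f(p)$, and both sets equal $\{\nabla f(p)\}$ when $f$ is differentiable at $p$.

This is the chain rule [12, Theorem 23.9] for the map $u\mapsto u\omega^{\mathrm T}$, whose adjoint is $\xi\mapsto\xi\omega$.

The lower bound needs two convex sets with the same projections, of which one contains $0$ and the other is far from $0$. Fix a coordinate subspace $F\subseteq\mathbb R^n$. For a subspace $V\subseteq F$, let $Z_V=F\cap V^\perp$.

**Definition 3:** If $r\ge3$, let $\Omega$ be the unit sphere of $\mathbb R^r$ and

$$
C_V=\operatorname{conv}\{u\omega^{\mathrm T}:u\in Z_V,\ \|u\|\le1,\ \omega\in\Omega\}.
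$$

If $r=2$, let $\Omega=\{\omega_1,\omega_2\}$ and

$$
C_V=\operatorname{conv}\{(u,0),(0,u):u\in A_V\},\qquad A_V=\{u\in Z_V:\|u\|\le1,\ \min_l u_l\ge-1/7\}.
$$

In both cases $0\in C_V\subseteq B_1$, and the elements of $C_V$ have their columns in $Z_V$.

**Lemma 4:** Let $U\subseteq F$ be a subspace with $\dim F\ge49\dim U+r$. There is a matrix $W\in\mathbb X$, with columns in $Z_U$ and $\|W\|\le\sqrt r$, such that every subspace $V\subseteq U$ admits a nonempty compact convex set $K_V$ with the following properties.

1) Every $\xi\in K_V$ has its columns in $Z_V$ and satisfies $\|\xi\|\le\sqrt r$ and $\langle\xi,W\rangle\ge r/3$.
2) $K_V\omega=C_V\omega$ for every $\omega\in\Omega$.
3) $\sigma_{K_V}(p)=\sigma_{C_V}(p)$ whenever $W^{\mathrm T}p=0$.

The proof is given in the Appendix. What matters below is that $C_V$ depends on neither $U$ nor $W$.

## III. PROBLEM DESCRIPTION

Consider (1) on $\mathbb X$, where the $D_i$ may be arbitrary real-linear maps, and let $S_i=\{p:D_ip=d_i\}$.

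**Assumption 5:**

1) Each $g_i$ is convex and $L_i$-Lipschitz on $\mathbb X$, with $L_i>0$ and $\sum_iL_i\le L$. Each $h_{ij}$ is convex and $L$-Lipschitz on $\mathbb X$.
2) Problem (1) has an optimal solution $p^*\in B_R$.
3) The communication graph is undirected and connected. Agent $i$ knows $L_i$, $L$, $R$, $D_i$ and $d_i$.

**Definition 6:** Let $H(p)$ be the largest of the numbers $h_{ij}(p)$ and $L\,d(p,S_i)$. A point $p$ is an *$\varepsilon$-solution* if $g(p)\le g(p^*)+\varepsilon$ and $H(p)\le\varepsilon$. Throughout, $\kappa=LR/\varepsilon$.

**Definition 7:** A query to a function $f$ at any point $p\in\mathbb X$ returns $f(p)$ together with

1) one element of $\partial_{\mathbb H}f(p)$, for an *element query*;
2) the whole set $\partial_{\mathbb H}f(p)$, for a *set query*;
3) the sets $\partial^\omega f(p)$ for all unit vectors $\omega\in\mathbb R^r$, for a *frame query*.

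A deterministic algorithm chooses each query, and its output, as an arbitrary function of the earlier answers. Only queries are counted.

A differential inclusion driven by $\partial_{\mathbb H}g$ uses one element of this set at a time. The first observation is that such information is too weak for a deterministic dimension-free method.

**Proposition 8:** Let $\kappa>\sqrt2$, $N=1$, and let there be no constraints. A deterministic algorithm needs at least $n/r-1$ element queries in the worst case to find an $\varepsilon$-solution, even if it always receives the element of least norm.

*Proof:* Suppose that it makes at most $T$ queries, with $r(T+1)<n$. Answer each query with the value $0$ and the element $0$. Choose a unit vector $w\in\mathbb R^n$ orthogonal to all columns of the queries and of the output, and let

$$
g(p)=L\max\{w^{\mathrm T}p\omega_1,\ w^{\mathrm T}p\omega_2,\ -R/\sqrt2\}.
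$$

At each query $g=0$, and changing one column cannot decrease $g$. Thus the answers are correct. The output has value $0$, while the minimum $-LR/\sqrt2<-\varepsilon$ is attained at $-(R/\sqrt2)(w,w,0,\dots,0)\in B_R$. ■

## IV. MAIN RESULTS

### A. A DIMENSION-FREE DETERMINISTIC METHOD

With set queries, an agent can find a nearby point at which the entire set $\partial_{\mathbb H}f$ is small. It does so by moving uphill. Let $f$ be convex and $L'$-Lipschitz, and fix $p\in\mathbb X$, $\delta>0$ and $\lambda\in(0,1]$. The *probe* starts with $c=0$ and repeats two steps.

1) Make a set query at $y=p+\delta c$.
2) If there are $b$ and $v\in\partial^{\omega_b}f(y)$ with $\|v-c\omega_b\|>\lambda L'/\sqrt r$, replace the $b$th column of $c$ by $v$. Otherwise stop and return $c$.

**Lemma 9:** The probe stops after at most $\lceil r/\lambda^2\rceil$ queries. Its output satisfies $\|c\|\le(1+\lambda)L'$ and

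$$
f(q)\ge f(p)+\langle c,q-p\rangle-\lambda L'\|q-p\|-4\delta L'^2,\qquad\forall q\in\mathbb X. \tag{3}
$$

*Proof:* Let $\Phi(c)=f(p+\delta c)-\frac\delta2\|c\|^2$. By Definition 1, a replacement increases $\Phi$ by at least

$$
\delta v^{\mathrm T}(v-c\omega_b)-\frac\delta2\left(\|v\|^2-\|c\omega_b\|^2\right)=\frac\delta2\|v-c\omega_b\|^2>\frac{\delta\lambda^2L'^2}{2r}.
$$

On the other hand, $\Phi(c)-\Phi(0)\le\delta L'\|c\|-\frac\delta2\|c\|^2\le\delta L'^2/2$. So there are fewer than $r/\lambda^2$ replacements, which gives the query bound.

At termination, take any $\xi\in\partial f(y)$. Lemma 2 and the stopping rule give $\|\xi-c\|\le\lambda L'$. Hence $\|c\|\le(1+\lambda)L'$ and $\|y-p\|\le2\delta L'$. Now (3) follows from

$$
f(q)\ge f(y)+\langle\xi,q-y\rangle\ge f(p)+\langle\xi,q-p\rangle-2L'\|y-p\|.\qquad\blacksquare
$$

The probe is a block version of the difference-of-convex algorithm [13], applied to $-\Phi$. The idea of finding points of differentiability by touching a convex function from above with a paraboloid is that of the smooth variational principle [14].

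We combine the probe with Polyak's switching subgradient method [15]. Set $\lambda=1/(6\kappa)$, and probe an $L'$-Lipschitz function with $\delta=\lambda R/(4L')$. For $p,q\in B_R$, inequality (3) then gives

$$
f(q)\ge f(p)+\langle c,q-p\rangle-\frac{L'}{L}\cdot\frac\varepsilon2. \tag{4}
$$

Starting from $p_1=0$, the network performs

$$
p_{t+1}=\mathcal P_{B_R}\Big(p_t-\frac{\varepsilon}{4L^2}c_t\Big),\qquad t=1,\dots,J=\lceil8\kappa^2\rceil, \tag{5}
$$

where $c_t$ is chosen as follows.

- If $H(p_t)\le\varepsilon$, every agent probes its $g_i$ at $p_t$, and $c_t$ is the sum of the outputs.
- Otherwise, take a term attaining $H(p_t)$. If it is some $h_{ij}$, then $c_t$ is the output of its probe at $p_t$. If it is $L\,d(\cdot,S_i)$, then $c_t$ is its gradient at $p_t$, which agent $i$ knows explicitly.

Among the iterates $p_1,\dots,p_J$ with $H\le\varepsilon$, the method returns one with the least value of $g$.

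**Theorem 10:** Under Assumption 5 and for $\kappa\ge1$, method (5) returns an $\varepsilon$-solution. It makes at most $333\,r\kappa^4$ set queries to each function and communicates through $O(\kappa^2)$ passes along a spanning tree.

*Proof:* Suppose that $p_t$ is not an $\varepsilon$-solution. The function $f$ used at step $t$, which is either $g$ or a violated constraint, then satisfies $f(p_t)-f(p^*)>\varepsilon$. By (4), summed over the agents when $f=g$, we get $\langle c_t,p_t-p^*\rangle>\varepsilon/2$. Also $\|c_t\|^2\le(7/6)^2L^2<2L^2$. Therefore

$$
\|p_{t+1}-p^*\|^2<\|p_t-p^*\|^2-\frac{\varepsilon^2}{4L^2}+\frac{\varepsilon^2}{8L^2}=\|p_t-p^*\|^2-\frac{R^2}{8\kappa^2}.
$$

Since $\|p_1-p^*\|\le R$, this cannot hold for all $t\le J$. So some iterate is an $\varepsilon$-solution, and then the returned one is too.

The evaluation at $p_t$ is also the first query of the probe. Hence each function receives at most $\lceil8\kappa^2\rceil\lceil36r\kappa^2\rceil\le9\kappa^2\cdot37r\kappa^2$ queries. Probes are local, and each iteration needs only a bounded number of network sums, maxima and broadcasts. ■

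**Corollary 11:** Under the same assumptions, a randomized method returns an $\varepsilon$-solution with probability one, using at most $18\kappa^2$ element queries per function.

*Proof:* Replace the probe at $p$ by one query at a uniformly random point $y\in p+B_{\lambda R}$. A convex function is differentiable almost everywhere, so the answer is $c=\nabla f(y)$ almost surely, by Lemma 2. The last display in the proof of Lemma 9 gives (4). Each iteration now uses at most two queries per function. ■

### B. THE MATCHING LOWER BOUND

Method (5) starts a new probe at every iteration, so one might expect that sharing work among the probes would lower the exponent. The next theorem excludes this.

**Theorem 12:** Let $r\ge2$, $\kappa\ge10$ and

$$
T=\left\lfloor\min\Big\{\frac{r\kappa^4}{2500},\ \frac{n}{100r}\Big\}\right\rfloor .
$$

For every deterministic algorithm making fewer than $T$ set queries, there is a convex $L$-Lipschitz function $g:\mathbb X\to\mathbb R$, with a minimizer in $B_R$, on which the output $\hat p$ satisfies $g(\hat p)>\min g+\varepsilon$. If $r\ge3$, and in particular for quaternions, the same holds for frame queries.

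We use a resisting oracle in the sense of [7], whose pieces form a tree. Each query creates a child of the piece that is largest there. A shallow piece carries a kink which, by Lemma 4, can later be tilted along one common hidden direction. Kinks cannot be added indefinitely along a branch, because the slope would become too large. Each generation therefore also adds a fresh linear term, so that a deep piece decreases toward the minimizer without needing a kink.

*Proof:* Assume $T\ge1$, and put $M=\lfloor r\kappa^2/100\rfloor$. Then $M\ge r\ge2$, so $M\ge r\kappa^2/150$. By scaling the variable and the values, we may take $R=1$ and $L=2\sqrt M$. It follows that

$$
T\le 9M^2/r,\qquad\varepsilon=2\sqrt M/\kappa\le\sqrt r/5. \tag{6}
$$

Split $\mathbb R^n=E\oplus F$ into coordinate subspaces with $\dim E=T$. Treat the output as one more query, and answer a repeated query as before. There are then at most $T$ distinct query points $p_1,p_2,\dots$.

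*Step 1: The answers.* On receiving $p_t$, we construct matrices $a_t,e_t$, an index set $\Gamma_t$ with $|\Gamma_t|\le M$, and a piece

$$
\phi_t=\ell_t+\sigma_{C_t},
$$

where $\ell_t$ is affine. To define $C_t$, let $V_t\subseteq F$ be spanned by the $F$-components of the columns of $p_1,\dots,p_t,a_1,\dots,a_t$. Put $C_t=C_{V_t}$ if $|\Gamma_t|<M$, and $C_t=\{0\}$ if $|\Gamma_t|=M$. In either case,

$$
\sigma_{C_t}(p_i)=0\qquad(i\le t). \tag{7}
$$

For $t=1$, take $a_1=e_1=0$, $\Gamma_1=\emptyset$ and $\ell_1=0$.

For $t\ge2$, choose $s<t$ maximizing $\phi_s(p_t)$, and choose $a_t\in C_s$ with $\langle a_t,p_t\rangle=\sigma_{C_s}(p_t)$. There are two cases.

- If $|\Gamma_s|<M$, let $\Gamma_t=\Gamma_s\cup\{t\}$. Let $e_t$ be a matrix of norm one, with columns in $E$, orthogonal to $p_1,\dots,p_t,e_1,\dots,e_{t-1}$. It exists because $2t-1<rT$.
- If $|\Gamma_s|=M$, let $\Gamma_t=\Gamma_s$ and $e_t=0$. In this case $a_t=0$ as well.

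Define

$$
\ell_t(p)=\ell_s(p)+\langle a_t+e_t,p\rangle+\theta_t(p),\qquad\theta_t(p)=\delta_t\Big\langle p_t-p_s,\ p-\frac{p_t+p_s}2\Big\rangle. \tag{8}
$$

We choose $\delta_t>0$ so small that $|\theta_t(0)|+\|\nabla\theta_t\|\le1/(30T)$ and

$$
\phi_j(p_i)<\phi_i(p_i)\qquad\text{for all distinct }i,j\le t. \tag{9}
$$

To see that this is possible, assume (9) up to time $t-1$. By (7), (8) and the choice of $a_t$ and $e_t$,

$$
\phi_t(p_i)\le\phi_s(p_i)+\theta_t(p_i)\quad(i\le t),\qquad\text{with equality for }i=t.
$$

Since $\theta_t(p_t)>0$, the new piece is strictly largest at $p_t$. Since $\theta_t(p_s)<0$, we have $\phi_t(p_s)<\phi_s(p_s)$. For every other $i<t$, we know that $\phi_s(p_i)<\phi_i(p_i)$, so $\phi_t(p_i)<\phi_i(p_i)$ for small $\delta_t$. This proves (9).

The answer to the query $p_t$ consists of

$$
\text{the value }\phi_t(p_t)\quad\text{and the sets }(\nabla\ell_t+C_t)\,\omega,\quad\omega\in\Omega. \tag{10}
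$$

By Definition 3, this answers a frame query if $r\ge3$ and a set query if $r=2$.

*Step 2: The slopes.* Unrolling (8) gives

$$
\ell_t(p)=\langle\beta_t,p\rangle+\eta_t(p),\qquad\beta_t=\sum_{j\in\Gamma_t}(a_j+e_j),
$$

where $\eta_t$ is affine and $|\eta_t(0)|+\|\nabla\eta_t\|\le1/30$.

The three terms of $\beta_t=\beta_s+a_t+e_t$ are mutually orthogonal. Indeed, $\beta_s$ has its columns in $E+V_s$, while $a_t$ has its columns in $F\cap V_s^\perp$. Moreover, $e_t$ is orthogonal to all the $a_j$ and to the earlier $e_j$. By induction,

$$
\|\beta_t\|^2\le2|\Gamma_t|\le2M. \tag{11}
$$

*Step 3: Tilting the kinks.* When the algorithm has finished, let $U$ be the last of the spaces $V_t$. Then $\dim U\le2rT$, and $\dim F=n-T\ge98rT+r$. So Lemma 4 applies and provides $W$ and the sets $K_V$. Put $K_t=K_{V_t}$ if $|\Gamma_t|<M$, and $K_t=\{0\}$ otherwise. Define

$$
\psi_t=\ell_t+\sigma_{K_t},\qquad g_0=\max_t\psi_t .
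$$

Every $\xi\in K_t$ is orthogonal to $\beta_t$, so (11) gives $\|\beta_t+\xi\|^2\le2M+r\le3M$. Hence $g_0$ is convex and Lipschitz with constant $\sqrt{3M}+1/30\le L$.

*Step 4: A point where every piece is low.* Let

$$
q=-\frac{W}{\sqrt{2r}}-\frac1{\sqrt{2T}}\sum_te_t .
$$

Its two terms are orthogonal, and $\|q\|\le1$. Each $a_j$ has its columns in $U$ and is therefore orthogonal to $q$. Thus $\langle\beta_t,q\rangle=-|\Gamma_t|/\sqrt{2T}\le0$.

If $|\Gamma_t|<M$, property 1) of Lemma 4 gives $\sigma_{K_t}(q)\le-\sqrt{r/18}$. If $|\Gamma_t|=M$, then $\sigma_{K_t}=0$, and (6) gives $\langle\beta_t,q\rangle\le-\sqrt{r/18}$. Consequently,

$$
g_0(q)\le-\sqrt{r/18}+1/30<-\sqrt r/5\le-\varepsilon. \tag{12}
$$

Let $g=\max\{g_0,g_0(q)\}$. This function is convex and $L$-Lipschitz, and $q\in B_1$ is a minimizer.

*Step 5: The answers are correct for $g$.* Every query has its columns in $E+U$, so $W^{\mathrm T}p_t=0$. Property 3) of Lemma 4 gives $\psi_j(p_t)=\phi_j(p_t)$ for all $j$ and $t$. Moreover, $\phi_t(p_t)\ge\phi_1(p_t)\ge0$, because $\ell_1=0$ and $0\in C_1$. By (9), (12) and continuity, $g=\psi_t$ in a neighborhood of $p_t$.

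All elements of $K_t$ are orthogonal to $p_t$, so $\partial g(p_t)=\nabla\ell_t+K_t$. Lemma 2 and property 2) of Lemma 4 now yield

$$
\partial^\omega g(p_t)=(\nabla\ell_t+K_t)\,\omega=(\nabla\ell_t+C_t)\,\omega,\qquad\omega\in\Omega .
$$

Hence (10) is the true answer for $g$, and the algorithm run on $g$ produces the same queries and output. The output is one of the $p_t$, so $g(\hat p)\ge0>\min g+\varepsilon$. ■

**Corollary 13:** For $\kappa\ge10$, let $Q_r(\kappa)$ be the least number of set queries per function with which a deterministic algorithm finds an $\varepsilon$-solution of every problem satisfying Assumption 5, in every dimension. Then

$$
\lfloor r\kappa^4/2500\rfloor\le Q_r(\kappa)\le333\,r\kappa^4 .
$$

For quaternions, $\lfloor(\kappa/5)^4\rfloor\le Q_4(\kappa)\le1332\,\kappa^4$, and the same bounds hold for frame queries.

**Remark 14:** The probe is itself optimal in order. Suppose that a deterministic routine gives an output as in Lemma 9 using $P$ set queries, in every dimension and for every $\delta>0$. Inserted in (5), it solves unconstrained problems with $(P+1)\lceil8\kappa^2\rceil$ queries, where $\kappa=1/(6\lambda)$. Theorem 12 then forces $P=\Omega(r/\lambda^2)$ as $\lambda\to0$.

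## V. ILLUSTRATIVE EXAMPLES

**Example 15:** Let $p=(p_1,p_2)\in\mathbb H^2$ with $p_1=x+y\mathbf i+z\mathbf j+w\mathbf k$. Give every agent of a connected network the objective $g_i(p)=\max\{x,y\}$ and the constraints $\|p\|-1\le0$ and $p_2=0$. The assumptions of [1] hold.

Since $0\in\partial_{\mathbb H}g_i(0)$, system (16) of [1] has a constant solution in which all estimates and auxiliary variables vanish. Its objective value is $0$, while the optimal value is $-N/\sqrt2$. Thus, under definition (2), that system need not reach an optimal solution.

The probe resolves this point in two queries. The first answer is $([0,1]+[0,1]\mathbf i)\times\{0\}$. Choosing the endpoint $1$ in the real part gives $c=(1,0)$. At $\delta c$, the function is differentiable with gradient $c$. So the probe stops and returns a true subgradient at $0$.

**Example 16:** On $\mathbb H^4=\mathbb R^{4\times4}$, consider

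$$
f_1(p)=\|p\|_{\rm op},\qquad f_2(p)=\max_{\|v\|\le1}\left(\operatorname{tr}p-2v^{\mathrm T}pv\right).
$$

The computation in Appendix A, with $W=I$, shows that $\partial^\omega f_1(0)$ and $\partial^\omega f_2(0)$ both equal the unit ball of $\mathbb R^4$ for every unit vector $\omega$. The origin is the unique minimizer of $f_1$, whereas $f_2(-tI)=-2t$ for $t>0$. So the quaternion subdifferentials at a point, taken in all frames together, do not decide whether that point is optimal.

## VI. CONCLUSION

The quaternion subdifferential permits deterministic Lipschitz convex optimization at a cost independent of the dimension, provided that the whole set is available. In high dimension, the optimal number of queries is of order $(LR/\varepsilon)^4$, whichever frames are used. Randomization restores the classical order $(LR/\varepsilon)^2$.

Two cases are not settled here: the exact complexity when $n$ is much smaller than $(LR/\varepsilon)^4$, and the complexity of frame queries for complex variables.

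## APPENDIX

### A. PROOF OF LEMMA 4 FOR $r\ge3$

Since $\dim Z_U\ge r$, we can choose $W$ with orthonormal columns in $Z_U$. For $V\subseteq U$ we have $Z_U\subseteq Z_V$. Put

$$
K_V=\operatorname{conv}\{(I-2vv^{\mathrm T})W:v\in Z_V,\ \|v\|\le1\}.
$$

This is a matrix analogue of the sign-change construction in [5, Example 4.3].

1) The columns of $(I-2vv^{\mathrm T})W$ lie in $Z_V$. Its norm is at most $\sqrt r$, because $\|I-2vv^{\mathrm T}\|_{\rm op}\le1$. Its inner product with $W$ is $r-2\|W^{\mathrm T}v\|^2\ge r-2\ge r/3$. These properties pass to convex combinations.

2) For a unit vector $\omega$, the set $C_V\omega$ is the unit ball of $Z_V$, and $K_V\omega$ is a convex subset of that ball. Every unit vector $u\in Z_V$ equals $(I-2vv^{\mathrm T})W\omega$ for $v=(W\omega-u)/\|W\omega-u\|$, or for $v=0$ if $u=W\omega$. Hence the two sets coincide.

3) Let $P$ be the orthogonal projection onto $Z_V$, so that $\sigma_{C_V}(p)=\|Pp\|_{\rm op}$. Suppose that $W^{\mathrm T}p=0$. For $v\in Z_V$ with $\|v\|\le1$, write $v=v'+Wy$, where $v'\in Z_V$, $W^{\mathrm T}v'=0$ and $\|v'\|^2+\|y\|^2\le1$. Then

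$$
\langle(I-2vv^{\mathrm T})W,p\rangle=-2v'^{\mathrm T}Pp\,y\le2\|v'\|\|y\|\,\|Pp\|_{\rm op}\le\|Pp\|_{\rm op}.
$$

Equality is immediate if $Pp=0$. Otherwise, choose a unit vector $\omega$ with $\|Pp\omega\|=\|Pp\|_{\rm op}$, and let $u=Pp\omega/\|Pp\omega\|$. Since $PW=W$, we have $W^{\mathrm T}u=0$. Then $v=(u-W\omega)/\sqrt2$ gives equality. ■

### B. PROOF OF LEMMA 4 FOR $r=2$

The sum of $\|\mathcal P_U\chi\|^2$ over the standard basis vectors $\chi$ of $F$ equals $\dim U$. So one of them satisfies $\|\mathcal P_U\chi\|\le1/7$. Let $w=\chi-\mathcal P_U\chi$. Then $w\in Z_U$, $48/49\le\|w\|^2\le1$, and all entries of $w$ are at least $-1/7$. Thus $w\in A_V$ for every $V\subseteq U$. Put

$$
W=(w,w),\qquad K_V=\operatorname{conv}\{(u,w),(w,u):u\in A_V\}.
$$

1) The claims about columns and norms are immediate. For $u\in A_V$, we have $u^{\mathrm T}w=u^{\mathrm T}\chi-u^{\mathrm T}\mathcal P_U\chi\ge-2/7$. Therefore $\langle\xi,W\rangle\ge48/49-2/7=34/49>2/3$ on $K_V$.

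2) The set $A_V$ is convex and contains $0$ and $w$. Hence $K_V\omega_b=A_V=C_V\omega_b$ for $b=1,2$.

3) If $W^{\mathrm T}p=0$, then $w$ is orthogonal to both columns of $p$. Both support functions then equal $\max_{b}\max_{u\in A_V}u^{\mathrm T}p\omega_b$. ■
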